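\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\df}{\delta_{\mathrm{fwd}}}
\newcommand{\dr}{\delta_{\mathrm{rev}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Importance Sampling for Monte Carlo Privacy Accounting\\ in Almost Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy of DP matrix factorization with balls-in-bins sampling is governed by the hockey-stick divergence $\delta$ between a Gaussian and a mixture of $T$ Gaussians. Andrew and Ganesh gave an importance sampling estimator with values in $[0,B]$, which certifies $\delta$ from about $B/\delta$ samples. Their $B$ ignores privacy amplification, so the cost can remain of order $1/\delta$. For every nonnegative strategy matrix and every noise level, we construct an estimator whose support bound is within a factor $T^{O((\log\log T)^4)}\poly(\log(1/\delta))$ of $\delta$ itself. It yields $\delta$ to relative error $\eta$ in total time $T^{O((\log\log T)^4)}\poly(m,1/\eta,\log(1/\delta))$, where $m$ is the number of iterations. This holds for all $\epsilon$ between $1/\operatorname{polylog}T$ and $O(\log T)$, with no slack in $\epsilon$ or in the noise. The main ingredient is a dimension-free exponential moment bound for inner products of sums of nonnegative random vectors.
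\end{abstract}

\section{Introduction and Motivation}

Differentially private matrix factorization (DP-MF) trains a model with noise that is correlated over time. When its batches are random, the sharpest general way to evaluate its privacy is Monte Carlo accounting \citep{cc25}, which needs about $1/\delta$ samples.

\citet{ag26} reduced this count by stretching the means of the underlying Gaussian mixture. Their main result bounds the importance-weighted samples by a number $B<1$, so that about $B/\delta$ samples suffice. As they point out, $B$ depends only on $\epsilon$ and the largest signal-to-noise ratio of one mode. It is therefore at least the $\delta$ of the \emph{unamplified} mechanism, and the more amplification helps, the more it costs to verify.

In this work we bring $B$ down to almost $\delta$. For constant $\epsilon$ and every nonnegative strategy matrix, we estimate $\delta$ to relative error $\eta$ in time
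\[
T^{O((\log\log T)^4)}\cdot\poly\big(m,\,1/\eta,\,\log(1/\delta)\big).
\]
The exponent of $T$ grows only like a power of $\log\log T$, and the degree of the polynomial is fixed. The bound includes the time to build and sample the proposal.

Section~\ref{sec:background} reviews the problem and earlier work. Section~\ref{sec:analysis} states the support bound and proves the moment inequality behind it. Sections~\ref{sec:algorithm} and~\ref{sec:tail} construct the estimator, first when $\log(1/\delta)$ is polylogarithmic and then for smaller $\delta$. Section~\ref{sec:reverse} treats the reverse direction, and Section~\ref{sec:samples} derives the sample complexity and running time.

\section{Background}\label{sec:background}

\subsection{DP-MF}

Let the strategy matrix $\mathbf C$ be lower triangular and entrywise nonnegative. With balls-in-bins sampling over $T$ bins and any number of epochs, DP-MF is dominated by the pair
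\[
P=\frac1T\sum_{i\in[T]}\cN(c_i,\sigma^2I),\qquad Q=\cN(0,\sigma^2I),
\]
where $c_i\in\R^m_{\ge0}$ is the sum of the columns of $\mathbf C$ belonging to bin $i$ \citep[Lemma 3.2]{cc25}. We allow arbitrary $c_i\in\R^m_{\ge0}$ and rescale so that $\sigma=1$. With $L=P/Q$, the goal is to compute $\delta=\max\{\df,\dr\}$, where
\[
\df=\E_Q(L-e^\epsilon)_+,\qquad \dr=\E_Q(1-e^\epsilon L)_+ .
\]
Call $y$ \emph{active} if $L(y)>e^\epsilon$. Let $\cH(dy)=(L(y)-e^\epsilon)_+Q(dy)$, a measure of total mass $\df$. Let $\pi$ be uniform on $[T]$, and let $p_y(i)=\pi_ie^{\ip{c_i}{y}-\|c_i\|^2/2}/L(y)$ be the posterior of the mode.

\subsection{Monte Carlo Accounting}

A Monte Carlo estimate becomes a formal guarantee once its failure probability is charged to $\delta$ \citep{wang23,dg26}. \citet{mg26} develop this approach further for banded matrices. There are also accountants that use no sampling. For $\mathbf C=I$ the summands of $L$ are independent, and \citet{fs26} convolve them numerically. For correlated noise, \citet{sk26} give upper bounds on $\delta$ through R\'enyi divergences and conditional composition, without a relative-error guarantee. Their exact R\'enyi computation at order $\alpha$ and bandwidth $p$ takes time $O(Tp\alpha^{2p})$.

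\subsection{Importance Sampling}

\citet[Lemma 1]{ag26} sample from $\frac1T\sum_i\cN(\alpha c_i,I)$ with $\alpha>1$. With $\kappa=\max_i\|c_i\|^2$, their support bound is
\begin{equation}\label{eq:ag}
B_{\kappa,\epsilon}(\alpha)=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\exp\Big(\frac{\kappa(\alpha^2-\alpha)}2-(\alpha-1)\epsilon\Big).
\end{equation}
Under $Q$, the ratio $L$ is a sum of correlated lognormals. Efficient estimators for the tails of such sums are known when the sum is fixed and the threshold tends to infinity \citep{abjr11}. Here we need bounds that are uniform over all mixtures.

\paragraph{Conventions.} We write $\hat x=x/\|x\|$, with $\hat0=0$, and often use $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$. Powers and factorials of arrays are multiplied over the entries. The letter $C$ denotes a large absolute constant that may change between statements. Time is measured in real arithmetic with Gaussian draws. Special functions, eigenvectors and roots of well-conditioned equations are treated as exact.

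\section{Importance Sampling and Analysis}\label{sec:analysis}

Fix $\epsilon>0$, an accuracy $\eta\in(0,1/2]$ and a number $\bar\delta\in(0,1]$, and put
\[
M=\ln T+\epsilon+2,\qquad \lambda=C+M+1/\epsilon+\ln(1/\eta)+\ln\ln(3/\bar\delta).
\]

\begin{theorem}[Support bound]\label{thm:main}
Given $c_1,\dots,c_T\in\R^m_{\ge0}$ with $\df\le\bar\delta$, one can draw a random variable $Y\in[0,B]$ with
\[
\df-\eta\bar\delta\le\E Y\le\df .
\]
Both $B/\bar\delta$ and the time per draw are at most $\exp(O(M\ln^4\lambda))\cdot\poly(m,1/\eta,\ln(3/\bar\delta))$.
\end{theorem}

The promise $\df\le\bar\delta$ is removed in Section~\ref{sec:samples} by starting at $\bar\delta=1$ and halving. For nonuniform weights $\pi_i$, the same proof works with $\ln T$ replaced by $\max_i\ln(1/\pi_i)$ in $M$.

\subsection{From the Promise to a Linear Moment Bound}

Define $r\ge\sqrt M$ by $\epsilon r^{-2}\bar\Phi(r+M/r)=2\bar\delta$, where $\bar\Phi$ is the standard normal tail. The left side decreases in $r$ and is at least $\epsilon r^{-3}e^{-r^2/2-O(M)}$. If there is no solution with $r^2\ge C(M+\ln(\lambda/\eta))$, then $1/\bar\delta\le e^{O(M)}(\lambda/\eta)^{O(1)}$, and standard Monte Carlo proves Theorem~\ref{thm:main} with $B=1$. So we may assume
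\begin{equation}\label{eq:r}
C(M+\ln(\lambda/\eta))\le r^2\le2\ln(1/\bar\delta),\qquad e^{-r^2/2}\le e^{O(M)}\lambda r^3\,\bar\delta .
\end{equation}
Let $b_i=rc_i$ and $\psi(z)=\ln\E_{i\sim\pi}e^{\ip{b_i}{z}}$. For a law $p$ on $[T]$, let $\mu(p)=\sum_ip_ib_i$.

\begin{lemma}\label{lem:radius}
We have $\psi(z)\le\epsilon$ whenever $\|z\|\le1$. Consequently $\|b_i\|\le M$ for all $i$, and
\begin{equation}\label{eq:dv}
\|\mu(p)\|\le\epsilon+\KL(p\|\pi)\qquad\text{for every law $p$.}
\end{equation}
\end{lemma}
\begin{proof}
Suppose not. Shrink all modes by a common factor until the maximum of $\psi$ on the unit ball is exactly $\epsilon$. This is a post-processing, so $\df$ does not increase. The maximum is attained at a unit vector $\theta\ge0$, and $\psi(\hat b_i)\le\epsilon$ gives $\|b_i\|\le\epsilon+\ln T=M-2$.

Project the output onto $\theta$. The likelihood ratio at $s$ is $\E e^{sX-X^2/2}$, where $X=\ip{c_i}{\theta}\in[0,(M-2)/r]$ and $i\sim\pi$. For $s\ge r+M/r$ it is at least
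\[
\E e^{(1+r^{-2})rX}\ge e^{(1+r^{-2})\epsilon}\ge e^\epsilon+\epsilon r^{-2}.
\]
Data processing gives $\df\ge2\bar\delta$, a contradiction. Inequality \eqref{eq:dv} follows from the variational inequality $\ip{\mu(p)}{z}\le\psi(z)+\KL(p\|\pi)$.
\end{proof}

\subsection{A Moment Bound for Inner Products}

Lemma~\ref{lem:radius} controls each fixed direction. The next theorem controls the inner product of two random sums, with the same leading term and no dependence on the dimension.

\begin{theorem}[Inner products]\label{thm:moment}
Let $b_i\in\R^m_{\ge0}$ satisfy $\|b_i\|\le M$, and let $\psi\le\epsilon$ on the unit ball. Let $S,S'$ be independent sums of $k$ independent draws of $b_i$, $i\sim\pi$. Then, with $\Lambda=\ln(kM)$,
\[
\E\exp\big(2\sqrt{\ip{S}{S'}}\big)\le\exp\big(2k\epsilon+O(M\Lambda^3)\big).
\]
\end{theorem}

The idea is to predict the direction of $S$ from its first few summands under the tilted measure. The summands themselves can be too long for this to work. Nonnegativity lets us attach counts to each summand, as in a random current expansion, and the conditional means given these counts are short on average. Entropy arguments for nonnegative polynomials also appear in \citet{bks14}, and the statement is a mean-field bound in the spirit of \citet{cd16}.

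We use the following inequality of \citet{wu00}. Let $\kl(x,w)=x\ln(x/w)-x+w$, and let $\mathrm{Poi}(w)$ be the product Poisson law with means $w_j$. For a law $\nu\ll\mathrm{Poi}(w)$ whose support is closed downward,
\begin{equation}\label{eq:wu}
\KL(\nu\|\mathrm{Poi}(w))\le\E_{n\sim\nu}\sum_j\kl\Big(\frac{(n_j+1)\,\nu(n+e_j)}{\nu(n)},\,w_j\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Write $S=\sum_lX_l$ with $X_l=b_{\omega_l}$ and $\omega\in[T]^k$, and let $\omega'$ generate $S'$. Let $u=\sqrt{\ip{S}{S'}}\le kM$ and $I(u)=\sum_{R\ge0}u^{2R}/R!^2$. The number $e^{-2u}I(u)$ is the collision probability of a Poisson variable of mean $u$, so it lies between $\Omega(1/(1+u))$ and $1$. It therefore suffices to bound $Z=\E I(u)$. We may assume $Z\ge e^{2k\epsilon+3C\Lambda}$. We may also assume that $k/\Lambda$ exceeds a large constant, since $u\le kM$.

\emph{Step 1: the counts.} For $n\in\mathbb Z_{\ge0}^{k\times m}$ with rows $n_l$, let $N=\sum_ln_l$ and $R=\sum_jN_j$. Define the probability law
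\[
\nu(\omega,\omega',n)=\frac{\pi(\omega)\pi(\omega')}{Z\,R!}\prod_{l,j}\frac{(X_{lj}S'_j)^{n_{lj}}}{n_{lj}!}.
\]
From now on, expectations are under $\nu$. The marginal of $(\omega,\omega')$ is $\pi(\omega)\pi(\omega')I(u)/Z$. Put $D=\KL(\nu_\omega\|\pi^k)$. By symmetry and superadditivity of relative entropy,
\begin{equation}\label{eq:Z}
\ln Z=\E\ln I(u)-\KL(\nu_{\omega,\omega'}\|\pi^{2k})\le2\E u-2D .
\end{equation}

The law $\nu$ is invariant under permutations of the index $l$. Given $n$, the $\omega_l$ are independent, with laws proportional to $\pi_ib_i^{n_l}$. Thus $\bar X_l=\E[X_l\mid n]$ is a function of $n_l$ alone. Let $\Sigma_s=\sum_{l\le s}\bar X_l$ and $\Sigma=\Sigma_k$.

Summing over $n$ with $N$ fixed turns the product into $S^NS'^N/N!$. So, given $N$, the sequence $\omega'$ is independent of $(\omega,n)$ and has the same law as $\omega$. With $\bar S=\E[S'\mid N]=\E[\Sigma\mid N]$, this gives
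\begin{equation}\label{eq:cond}
\E[u^2\mid n]=\ip{\Sigma}{\bar S},\qquad \E[u^2\mid N]=\|\bar S\|^2 .
\end{equation}
Let $\tau(N)=\sum_\omega\pi(\omega)S^N$. Then $\nu(\omega,n)=\pi(\omega)X^n\tau(N)/(ZR!\,n!)$ and $\bar S_j=\tau(N+e_j)/\tau(N)$. Hence
\begin{equation}\label{eq:ratio}
(n_{lj}+1)\,\nu(\omega,n+e_{lj})=X_{lj}x_j\,\nu(\omega,n),\qquad\text{where } x=\bar S/(R+1).
\end{equation}
Given $u$, the law of $R$ is proportional to $u^{2R}/R!^2$. In particular $\E\|x\|^2=\E[u^2/(R+1)^2]\le1$.

\emph{Step 2: typical values.} The assumption on $Z$ gives $\nu(u\le k\epsilon+C\Lambda)\le e^{-C\Lambda}$. Given $u$, the law of $R$ is at most $O(1+u)$ times the Poisson law of mean $u$. So, except with probability $(kM)^{-20}$, we have $u\ge k\epsilon+C\Lambda$ and $|R-u|=O(\sqrt{u\Lambda})$, with an implied constant independent of $C$. By Markov's inequality, except with probability $(kM)^{-10}$, the conditional probabilities of failure given $n$ and given $N$ are both at most $(kM)^{-4}$. In that case \eqref{eq:cond} yields
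\begin{equation}\label{eq:typ}
R\ge\tfrac12(k\epsilon+C\Lambda),\qquad R/3\le\ip{\Sigma}{\hat x}\le3R,\qquad(\|x\|-1)^2=O(\Lambda/R).
\end{equation}

Put $\Gamma=\E[\|\Sigma\|\,\|\hat x-\hat\Sigma\|^2]$. We have $\|\Sigma\|=\ip{\Sigma}{\hat x}+\frac12\|\Sigma\|\|\hat x-\hat\Sigma\|^2$ and $\E\ip{\Sigma}{\hat x}=\E\|\bar S\|\ge\E u$. We also have $\|x-\hat\Sigma\|^2\le2\|\hat x-\hat\Sigma\|^2+2(\|x\|-1)^2$. Using \eqref{eq:typ}, and $\|\Sigma\|,\|x\|\le kM$ where it fails, we obtain
\begin{equation}\label{eq:gamma}
\E\|\Sigma\|\ge\E u+\Gamma/2,\qquad \E\big[\|\Sigma\|\,\|x-\hat\Sigma\|^2\big]=O(\Gamma+\Lambda).
\end{equation}

\emph{Step 3: the conditional means are short.} By the multinomial theorem, both
\[
q_1(\omega,n)=\pi(\omega)\,2^{-R-1}\frac{R!}{n!}\frac{X^{2n}}{(kM^2)^R}\qquad\text{and}\qquad q_2(\omega,n)=\nu(\omega\mid n)\,\nu(N)\frac{N!}{n!}k^{-R}
\]
have total mass at most $1$. Thus $\E[\sqrt{q_1q_2}/\nu(\omega,n)]\le1$. Since $\nu(N)=\tau(N)^2/(ZR!\,N!)$,
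\[
\frac{q_1q_2}{\nu(\omega,n)^2}=\frac{\nu(\omega\mid n)}{\pi(\omega)}\cdot\frac{Z\,R!^2}{2^{R+1}(kM)^{2R}}\ge\frac{\nu(\omega\mid n)}{2\pi(\omega)}(2kM)^{-2R}.
\]
Let $K_n=\KL(\nu(\cdot\mid n)\|\pi^k)$ be the divergence of the conditional law of $\omega$. Jensen's inequality gives $\E[e^{K_n/2}(2kM)^{-R}]\le2$. So $K_n=O((R+1)\Lambda)$ except with probability $(kM)^{-10}$. Applying \eqref{eq:dv} to each $\omega_l$ gives $\sum_l\|\bar X_l\|\le k\epsilon+K_n$. Together with \eqref{eq:typ}, this shows $\sum_l\|\bar X_l\|=O(\Lambda\|\Sigma\|)$ outside the exceptional events. We always have $\|\bar X_l\|\le\min\{M,\|\Sigma\|\}$, so (reading $0/0$ as $0$)
\[
\cV:=\E\Big[\sum_l\|\bar X_l\|^2\big/\|\Sigma\|\Big]=O(M\Lambda).
\]
Given the multiset of rows of $n$, the vector $\Sigma_s$ is a sum sampled without replacement. Its mean is $\frac sk\Sigma$ and its total variance is at most $\frac sk\sum_l\|\bar X_l\|^2$. For $s\ge1$ it follows that
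\begin{equation}\label{eq:wor}
\E\|\Sigma_s\|\le\frac sk\E\|\Sigma\|+\frac\cV2,\qquad \E\big[\|\Sigma\|\,\|\hat\Sigma_s-\hat\Sigma\|^2\big]\le\frac{4k\cV}s .
\end{equation}

\emph{Step 4: a lower bound on $D$.} Let $t=\lfloor k/(C'\Lambda)\rfloor\in[1,k/2]$, where $C'$ is a large constant fixed at the end. Put $z_l=\hat\Sigma_{\min(l-1,t)}$, $\gamma=(kM)^{-2}$ and $w_{lj}=X_{lj}(z_{lj}+\gamma X_{lj})$. Each $z_l$ lies in the unit ball and depends only on the rows $n_s$ with $s\le\min(l-1,t)$. Hence
\[
\prod_{l\le k}\pi(\omega_l)e^{\ip{X_l}{z_l}-\epsilon}\prod_{l\le t}\mathrm{Poi}(w_l)(n_l)
\]
has total mass at most $1$. The relative entropy of the law of $(\omega,n_{\le t})$ with respect to it is nonnegative, which says
\begin{equation}\label{eq:D}
D\ge\sum_{l\le k}\E\ip{X_l}{z_l}-k\epsilon-\Pi,\qquad \Pi=\sum_{l\le t}\E\,\KL\big(\nu(n_l\mid\omega,n_{<l})\,\|\,\mathrm{Poi}(w_l)\big).
\end{equation}
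For $s=\min(l-1,t)\ge1$, exchangeability and \eqref{eq:wor} give
\[
\E\ip{X_l}{z_l}=\E\ip{\bar X_l}{\hat\Sigma_s}=\frac{\E\ip{\Sigma}{\hat\Sigma_s}-\E\|\Sigma_s\|}{k-s}\ge\frac{\E\|\Sigma\|}k-O(\cV/s).
\]
The term $l=1$ is zero, and $\|\Sigma\|/k\le M$. Summing over $l$ and using \eqref{eq:gamma},
\begin{equation}\label{eq:gain}
\sum_l\E\ip{X_l}{z_l}\ge\E u+\Gamma/2-O(C'M\Lambda^2).
\end{equation}

\emph{Step 5: the cost of revealing the counts.} Sum \eqref{eq:ratio} over the rows after $l$. This shows that the ratio in \eqref{eq:wu} for the law $\nu(n_l\mid\omega,n_{<l})$ is $\E[X_{lj}x_j\mid\omega,n_{\le l}]$. By \eqref{eq:wu} and convexity,
\[
\Pi\le\sum_{l\le t}\E\sum_jX_{lj}\kl(x_j,\,z_{lj}+\gamma X_{lj}).
\]
For scalars $X>0$ and $x,z\ge0$ we claim
\[
X\kl(x,z+\gamma X)\le O(\Lambda)\big[X(\sqrt x-\sqrt z)^2+\gamma X^2+\gamma x^2\big].
\]
Let $w=z+\gamma X$. If $x\le w/\gamma^2$, use the elementary bound $\kl(x,w)=O(1+\ln_+(x/w))(\sqrt x-\sqrt w)^2$. Otherwise $X<\gamma x$, and the left side is at most $Xx\ln(x/(\gamma X))\le2\gamma\ln(1/\gamma)x^2$.

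The two terms with $\gamma$ contribute $O(\Lambda)$ to $\Pi$. In the remaining term, $x$ and $z_l$ are functions of $n$ that do not change when rows $l,\dots,k$ are permuted. So we may replace $X_l$ by the average of $\bar X_l,\dots,\bar X_k$, which is entrywise at most $2\Sigma/k$. Moreover, since $a(\sqrt x-\sqrt a)^2\le(x-a)^2$,
\[
\sum_j\hat\Sigma_j(\sqrt{x_j}-\sqrt{z_{lj}})^2\le2\|x-\hat\Sigma\|^2+2\|z_l-\hat\Sigma\|^2 .
\]
By \eqref{eq:gamma} and \eqref{eq:wor},
\[
\Pi\le O(\Lambda)\Big[\frac tk(\Gamma+\Lambda)+M+\cV\ln k\Big]\le\frac\Gamma2+O(M\Lambda^3)
\]
once $C'$ is large. With \eqref{eq:D} and \eqref{eq:gain} this gives $D\ge\E u-k\epsilon-O(M\Lambda^3)$, and \eqref{eq:Z} finishes the proof.
\end{proof}

\section{Monte Carlo Evaluation Algorithm}\label{sec:algorithm}

The proposal of \citet{ag26} is centered at a multiple of one mode. Ours is centered at a sum of modes. For a \emph{word} $\omega\in[T]^a$, let $S(\omega)=\sum_lb_{\omega_l}$ and $\cE(\omega)=\sum_{l<l'}\ip{c_{\omega_l}}{c_{\omega_{l'}}}$. Completing the square gives
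\begin{equation}\label{eq:replica}
Q(y)L(y)^a\prod_{l\le a}p_y(\omega_l)=\pi(\omega)\,e^{\cE(\omega)}\,\cN\big(y;S(\omega)/r,I\big).
\end{equation}
Summed and integrated, this is the R\'enyi formula used by \citet{sk26}. We use it pointwise, with a length $a$ that depends on $y$.

\subsection{Sampling Words}

Fix a maximum length $a_*=\lambda^{O(1)}$. Let $\Lambda=\ln(a_*M)=O(\ln\lambda)$ and $\beta=CM\Lambda$. For a word of length $a$, let $g(\omega)=2\sqrt{\ip{S}{S'}}$, where $S$ sums the first $\lfloor a/2\rfloor$ vectors $b_{\omega_l}$ and $S'$ sums the next $\lfloor a/2\rfloor$. The \emph{halves} $\omega^1,\omega^2$ of $\omega$ are its first $\lfloor a/2\rfloor$ and last $\lceil a/2\rceil$ letters. A word is \emph{balanced} if it has length one, or if its halves are balanced and $g(\omega)\le g(\omega^1)+g(\omega^2)+\beta$.

\begin{lemma}\label{lem:balance}
Let $p$ be any law on $[T]$ and $a\le a_*$. With probability at least $0.9$, a word $\omega\sim p^a$ is balanced and satisfies $g(\omega)\ge\ip{\hat\mu(p)}{S(\omega)}-\beta/2$.
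\end{lemma}
\begin{proof}
Write $\mu=\mu(p)$. Repeated halving produces fewer than $2a$ blocks. It suffices to show that each block satisfies $|g-\ip{\hat\mu}{S(\text{block})}|=O(M\Lambda)$ except with probability $e^{-10\Lambda}$, because the linear term is additive over halves. An odd last letter changes that term by at most $M$, so consider a block of length $2k$.

We use the Chernoff bound in the following form: a sum $X$ of independent variables in $[0,K]$ satisfies $|\sqrt X-\sqrt{\E X}|=O(\sqrt{K\Lambda})$ except with probability $e^{-100\Lambda}$. Let $h=k\|\mu\|$, $\bar h=h+M\Lambda$, $s=\ip{\hat\mu}{S}$ and $s'=\ip{\hat\mu}{S'}$. Then $s,s'=h+O(\sqrt{M\Lambda\bar h})$.

Let $\chi(i)=\ip{b_i}{S'-k\mu}$. Apply the Chernoff bound with $K=M^2$, and then Markov's inequality. Except with probability $e^{-50\Lambda}$ over $S'$, all $i$ outside a set of $p$-mass $e^{-50\Lambda}$ satisfy
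\[
\chi(i)^2\le O(M^2\Lambda)\ip{b_i}{S'+k\mu},\qquad|\chi(i)|=O(M\bar h).
\]
With probability at least $1-e^{-49\Lambda}$ no exceptional $i$ occurs in $S$, and setting $\chi=0$ on these indices changes $k\E_p\chi$ by at most $1$. After this change, $k\E_p\chi^2=O(M^2\Lambda\,h(s'+h))=O(M^2\Lambda\bar h^2)$. Bernstein's inequality, conditional on $S'$, now gives $U:=\ip{S-k\mu}{S'-k\mu}=O(M\Lambda\bar h)$ except with probability $e^{-40\Lambda}$. Therefore
\[
g^2-(s+s')^2=4U-(s+s'-2h)^2=O(M\Lambda\bar h).
\]
If $h=O(M\Lambda)$, take square roots. Otherwise $s+s'\ge h$, and we divide by $g+s+s'$. In both cases $|g-(s+s')|=O(M\Lambda)$.
\end{proof}

Let $W(\omega)=\pi(\omega)e^{g(\omega)-a\epsilon}$ for balanced words of length $a$, and $W(\omega)=0$ for other words. By Theorem~\ref{thm:moment}, the total weight at each length $a\le a_*$ is at most an explicit number $\cZ=e^{O(M\Lambda^3)}$. Round $\cZ$ and $e^\beta$ up to integers, and let $J=1+\lceil\log_2(4a_*/\eta)\rceil$.

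\paragraph{Procedure $\mathsf{Draw}(a)$.}
\begin{enumerate}
\item If $a=1$, return a letter from $\pi$ with probability $e^{-\epsilon}/(J\cZ)$, and otherwise fail.
\item If $a>1$, run $n=J^2\cZ e^\beta$ independent trials. A trial calls $\mathsf{Draw}(\lfloor a/2\rfloor)$ and $\mathsf{Draw}(\lceil a/2\rceil)$. If they return $\omega^1,\omega^2$ whose concatenation $\omega$ is balanced, it keeps $\omega$ with probability $e^{g(\omega)-g(\omega^1)-g(\omega^2)-\beta}$.
\item If $K$ words were kept, return each with probability $1/\max\{K,J\}$, and fail with the remaining probability.
\end{enumerate}

\begin{lemma}\label{lem:draw}
For $a\le a_*$, $\mathsf{Draw}(a)$ returns $\omega$ with probability $\gamma_aW(\omega)/(J\cZ)$, where $1-\eta/4\le\gamma_a\le1$. It takes time $e^{O(M\ln^4\lambda)}m$.
\end{lemma}
\begin{proof}
We have $\gamma_1=1$. By induction, a trial keeps $\omega$ with probability $\gamma_{\lfloor a/2\rfloor}\gamma_{\lceil a/2\rceil}W(\omega)/(n\cZ)$, and so it keeps some word with probability at most $1/n$. Let $K'$ count the words kept by the other $n-1$ trials. Then $\Pr[K'\ge J]\le1/J!$, and the formula holds with
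\[
\gamma_a=\gamma_{\lfloor a/2\rfloor}\gamma_{\lceil a/2\rceil}\,\E\frac J{\max\{J,1+K'\}}\ge1-\frac{a-1}{J!}.
\]
The recursion makes $O((2n)^{\lceil\log_2a\rceil})$ calls, and $J=O(\lambda)$.
\end{proof}

\subsection{The Estimator}

We now prove Theorem~\ref{thm:main} when $r\le\lambda^{500}$. (Here and below, the exponents of $\lambda$ are not optimized.) Take $a_*=\lceil4r^2/\epsilon\rceil$. Call a balanced word \emph{admissible} if $\cE(\omega)\le g(\omega)-r^2/2+\beta$. Step 3 below is a coverage correction of the kind used by \citet{klm89}.

\begin{enumerate}
\item Choose $a$ uniformly in $[a_*]$ and run $\mathsf{Draw}(a)$. Output $0$ unless it returns an admissible word $\omega$.
\item Draw $y\sim\cN(S(\omega)/r,I)$.
\item Repeatedly draw a uniform length $a'\in[a_*]$ and a word from $p_y^{a'}$, until an admissible word appears or $G_*=\lceil2a_*\ln(4/\eta)\rceil$ attempts have been made. Let $G$ be the number of attempts.
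\item Output $Y=J\cZ\,G\,e^{\cE(\omega)-g(\omega)}\,(L(y)-e^\epsilon)_+\,(e^\epsilon/L(y))^a$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $r\le\lambda^{500}$]
Admissibility gives $Y\le B:=J\cZ G_*e^{\beta+\epsilon-r^2/2}$, and $B\le e^{O(M\ln^3\lambda)}\bar\delta$ by \eqref{eq:r}. Lemma~\ref{lem:draw} bounds the time.

Let $\phi(y)$ be the success probability of one attempt in step 3. By \eqref{eq:replica} and Lemma~\ref{lem:draw}, $\E Y$ is between $1-\eta/4$ and $1$ times
\[
\int\phi(y)\,\E[G\mid y]\,\cH(dy)=\int\big(1-(1-\phi(y))^{G_*}\big)\cH(dy).
\]
It remains to show that $\phi\ge1/(2a_*)$ outside a set of $\cH$-mass $\eta\bar\delta/4$. Write $\mu=\mu(p_y)$.

Suppose first that $a_*\|\mu\|<r^2$. A word from $p_y^{a_*}$ has $\E\cE\le r^2/2$, so $\cE\le r^2$ with probability at least $1/2$. Also $\cH\le e^{-(a_*-1)\epsilon}L^{a_*}Q$. Summing \eqref{eq:replica} over the words with $\cE\le r^2$ shows that these $y$ have $\cH$-mass at most $2e^{\epsilon-3r^2}$. This is at most $\eta\bar\delta/4$ by \eqref{eq:r}.

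Otherwise take $a=\lceil r^2/\|\mu\|\rceil\le a_*$ and $\omega\sim p_y^a$. With $s=\ip{\hat\mu}{S(\omega)}\ge0$,
\[
r^2\cE=(a-1)\|\mu\|\big(s-a\|\mu\|/2\big)+U,\qquad U=\sum_{l<l'}\ip{b_{\omega_l}-\mu}{b_{\omega_{l'}}-\mu}.
\]
The summands of $U$ are uncorrelated, and $0\le\ip{b_i}{b_j}\le M^2$. Hence $\E U^2\le\binom a2\E\ip{b_{\omega_1}}{b_{\omega_2}}^2\le M^2a^2\|\mu\|^2/2$, and $U\le6Mr^2$ with probability at least $0.9$. Since $r^2-M\le(a-1)\|\mu\|\le r^2\le a\|\mu\|$, we then have $\cE\le s-r^2/2+7M$. By Lemma~\ref{lem:balance}, $\omega$ is admissible with probability at least $0.8$.
\end{proof}

\section{Importance Sampling in the Far Tail}\label{sec:tail}

Now let $r>\lambda^{500}$. Words of length about $r^2$ are too expensive, so we use short words only to locate the mass of $\cH$, and then sample locally. Throughout this section we work in the coordinate $z=y/r$, and write $L(z)$, $p_z$ and $\cH$ accordingly. Let $\|z\|_*=\max_i|\ip{b_i}{z}|\le M\|z\|$.

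\subsection{Locating the Mass}

Call a unit vector $\theta\ge0$ a \emph{center} if $\psi(\theta)\ge\epsilon-\lambda^{-70}$. For any $\theta$, let $\pi_\theta(i)=\pi_ie^{\ip{b_i}{\theta}-\psi(\theta)}$.

\begin{lemma}\label{lem:cover}
In time $e^{O(M\ln^4\lambda)}m$ one can draw a list of at most $e^{O(M\ln^3\lambda)}$ centers with the following property. The set of $z$ with $\|z-\theta\|_*>\lambda^{-70}$ for every listed $\theta$ has expected $\cH$-mass at most $\eta\bar\delta/2$.
\end{lemma}
\begin{proof}
Let $a_*=\lceil\lambda^{150}\rceil$ and $\Delta(p)=\epsilon+\KL(p\|\pi)-\|\mu(p)\|$, which is nonnegative by \eqref{eq:dv}. We first show that, outside a set of $\cH$-mass $\eta\bar\delta/4$, every active $z$ satisfies
\begin{equation}\label{eq:regular}
\Delta(p_z)\le1/a_*,\qquad\|z-\hat\mu(p_z)\|_*\le\lambda^{-150}.
\end{equation}

Discard the set $\{\|z\|_*>3M\}$. Since $\cH\le P$, it has mass at most $2Te^{-2r^2}$. On the rest, $\cH\le e^{3M}Q$. For active $z$ and $\mu=\mu(p_z)$, the definition of $p_z$ gives
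\[
\ip{\mu}{z}\ge\epsilon+\KL(p_z\|\pi)=\|\mu\|+\Delta(p_z).
\]
We apply Maurey's sampling argument with $t=\lceil\lambda^{620}\rceil$ and $\gamma=4M/\sqrt t$. The average $\bar\mu$ of $t$ draws from $p_z$ has $\E[\|\bar\mu-\mu\|^2+\ip{\bar\mu-\mu}{z}^2]\le10M^2/t$. So for some average of $t$ of the $b_i$, both errors are at most $\gamma$, and
\begin{equation}\label{eq:maurey}
\ip{\bar\mu}{z}\ge\max\{\epsilon,\ \|\bar\mu\|+\Delta(p_z)\}-2\gamma .
\end{equation}
Its direction $v$ satisfies $\ip{v}{z}\ge1-2\gamma/\epsilon$.

Let $\rho=\lambda^{-152}$. For each of the at most $T^t$ possible $v$ and each $v'\in\{v,\pm\hat b_1,\dots,\pm\hat b_T\}$, discard the convex set
\[
\{z:\ip{v}{z}\ge1-2\gamma/\epsilon,\ \ip{v'}{z-v}\ge\rho\}.
\]
On it, $\|z\|^2=\|z-v\|^2+2\ip{v}{z}-1\ge1+\rho^2/2$, so its $Q$-mass is at most $e^{-r^2/2-\rho^2r^2/4}$. We have $\rho^2r^2\ge\lambda^{696}$, $t\ln T\le2\lambda^{621}$ and $\ln r\le\lambda$. By \eqref{eq:r}, the total discarded mass is at most $\eta\bar\delta/4$. Every remaining active $z$ has $\ip{v}{z}\le1+\rho$ and $\|z-v\|_*\le M\rho$. Then \eqref{eq:maurey} gives $\Delta(p_z)\le M\rho+2\gamma$ and $\|\bar\mu\|\ge\epsilon/2$, so $\|v-\hat\mu\|\le4\gamma/\epsilon$. This proves \eqref{eq:regular}.

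Now fix any $p$ with $\Delta(p)\le1/a_*$, and let $\mu=\mu(p)$. Then $\|\mu\|\ge\epsilon/2$, and
\[
\Delta(p)=\KL(p\|\pi_{\hat\mu})+\big(\epsilon-\psi(\hat\mu)\big)
\]
is a sum of two nonnegative terms. Let $\mathcal A$ be the set of words of length $a_*$ that satisfy the conclusions of Lemma~\ref{lem:balance} and $\|\hat S(\omega)-\hat\mu\|\le\lambda^{-72}$. For such a word $\hat S(\omega)$ is a center, since $\psi$ is $M$-Lipschitz. By Chebyshev's inequality, $p^{a_*}(\mathcal A)\ge1/2$. Since $\KL(p^{a_*}\|\pi_{\hat\mu}^{a_*})\le1$, it follows that $\pi_{\hat\mu}^{a_*}(\mathcal A)\ge e^{-2}/4$. Therefore
\[
W(\mathcal A)\ge e^{-\beta}e^{-a_*(\epsilon-\psi(\hat\mu))}\,\pi_{\hat\mu}^{a_*}(\mathcal A)\ge e^{-\beta-5}.
\]
Run $\mathsf{Draw}(a_*)$ independently $\lceil CJ\cZ e^\beta\ln(4/\eta)\rceil$ times, and list those $\hat S(\omega)$ that are centers. Each $z$ satisfying \eqref{eq:regular} is missed with probability at most $\eta/4$.
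\end{proof}

\subsection{Sampling from the Exponential of a Polynomial}

Near a center the density may fail to be log-concave in $d=O(M\ln\lambda)$ directions. A grid in these directions would cost $r^{\Theta(d)}$. We avoid this with integration-by-parts recurrences, the idea behind the holonomic gradient method \citep{hgm11}.

\begin{lemma}\label{lem:poly}
Let $F=\sum_\alpha F_\alpha u^\alpha$ be a real polynomial in $d\ge1$ variables, of degree at most $q$, with $\sum_\alpha|F_\alpha|3^{|\alpha|}\le K$, where $q,K\ge2$. In time $(q+\ln(Kd))^{O(d)}\poly(K)$ one can sample from and evaluate a density on $[-1,1]^d$ that is everywhere at least $e^{-O(d)}e^{F(u)}/\int_{[-3,3]^d}e^F$.
\end{lemma}
\begin{proof}
For $\|u\|_\infty\ge3$ we have $|F(u)|\le K(\|u\|_\infty/3)^q$. So there is an even $n>q$ with $n=O(q+\ln(Kd))$ and
\[
\tfrac12(\|u\|_\infty/2)^n\ge2|F(u)|+K+2d\qquad\text{whenever }\|u\|_\infty\ge3 .
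\]
Let $\Psi_j=\sum_{i>j}(u_i/2)^n$. For $u_{\le j}\in[-1,1]^j$, let $G_j(u_{\le j})=\int_{\R^{d-j}}e^{F-\Psi_j}\,du_{>j}$. The part of this integral over $[-3,3]^{d-j}$ is at least $e^{-K}$. The rest is at most $e^{-K-2d}6^d\le e^{-K}$. So the cube carries at least half of $G_j$.

Split $[-1,1]$ into $\lceil2qK\rceil$ equal intervals. Changing one coordinate within an interval changes $F$ by at most $1$ on $[-3,3]^d$. For $j=1,\dots,d$, choose the interval of $u_j$ with probability proportional to $G_j$, evaluated at the midpoints. Then choose $u$ uniformly in the resulting box. The normalizer at step $j$, multiplied by the interval length, is $O(G_{j-1})$. The product telescopes, and the density is at least $e^{-O(d)}e^{F(u)}/G_0$, as required. The same holds if each $G_j$ is replaced by a deterministic factor-$2$ approximation.

To compute one, let $I_N(\phi)=\frac1{N!}\int\phi\,F^Ne^{-\Psi_j}\,du_{>j}$, so that $G_j=\sum_NI_N(1)$. The terms beyond $N_0$ sum to at most $2^{-N_0}\int e^{2|F|-\Psi_j}\le2^{-N_0}e^{O(K+d)}$ in absolute value. Thus $N_0=O(K+d)$ terms suffice. For $N\ge1$, the definition and integration by parts give
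\[
I_N(\phi)=\frac{I_{N-1}(\phi F)}N,\qquad n2^{-n}I_N(u_i^{n-1}\phi)=I_N(\partial_i\phi)+I_{N-1}(\phi\,\partial_iF).
\]
We tabulate $I_N$ on the $O(n)^d$ monomials of degree at most $n(d+1)$, in increasing order of $N$ and then of degree. The values of $I_0$ are products of Gamma values. If a monomial is divisible by some $u_i^{n-1}$, the second identity expresses it through entries of lower degree. Otherwise its degree is at most $nd$, and the first identity stays inside the table.
\end{proof}

\subsection{The Local Estimator}

We separate the few large eigendirections of a Hessian from the rest, as \citet{klr22} do for Ising models. The remaining directions are handled by a Gaussian whose mean depends analytically on the first ones.

\begin{lemma}\label{lem:local}
For each center $\theta$ there is an explicit polyhedron $\mathcal C_\theta\supseteq\{z:\|z-\theta\|_*\le\lambda^{-70}\}$ with the following property. In time $e^{O(M\ln^2\lambda)}\poly(m,r)$ one can draw a point $z$ and a weight $Y_\theta\ge0$ such that, for every measurable $\mathcal B$,
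\[
\E[Y_\theta\mathbf 1\{z\in\mathcal B\}]=\cH(\mathcal B\cap\mathcal C_\theta),\qquad\E Y_\theta^2\le\lambda^{O(M)}r^6\,\df^2 .
\]
\end{lemma}
\begin{proof}
Let $p=\pi_\theta$, $\mu=\mu(p)$, $h=\|\mu\|$ and $z_0=\hat\mu$. Convexity of $\psi$ gives $h\ge\psi(\theta)\ge\epsilon/2$ and $\epsilon\ge\psi(z_0)\ge\psi(\theta)+\frac h2\|z_0-\theta\|^2$. Hence $\|z_0-\theta\|\le\lambda^{-34}$. Let $\mathsf P$ be the projection onto $z_0^\perp$, and let $A=h^{-1}\mathsf P\,\E_p[b_ib_i^\top]\,\mathsf P$.

\emph{Step 1: few large eigenvalues.} For $\mu_j>0$, let $p^j(i)=p_ib_{ij}/\mu_j$ and $\mu^j=\mu(p^j)$. Column $j$ of $\E_p[b_ib_i^\top]$ is $\mu_j\mu^j$. By \eqref{eq:dv},
\[
\|\mu^j\|\le\epsilon-\psi(\theta)+\ip{\mu^j}{\theta}+\KL(p^j\|p)\le1+\ip{\mu^j}{z_0}+\KL(p^j\|p).
\]
So $\|\mathsf P\mu^j\|^2=\|\mu^j\|^2-\ip{\mu^j}{z_0}^2\le2M(1+\KL(p^j\|p))$. Two applications of Jensen's inequality give
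\[
\|A\|_F^2\le2M\sum_j\frac{\mu_j^2}{h^2}\Big(1+\ln\frac{\E_pb_{ij}^2}{\mu_j^2}\Big)\le2M\Big(1+\ln\frac{M^2}{h^2}\Big)=O(M\ln\lambda).
\]
Write $z_0^\perp=U\oplus V$, where $U$ is spanned by the eigenvectors of $A$ with eigenvalue above $1/8$. Then $d=\dim U=O(M\ln\lambda)\le\lambda^2$. Use these eigenvectors as coordinates on $U$. Write $z=sz_0+w$ with $w=u+v\in U\oplus V$, and define
\[
\mathcal C_\theta=\{z:\|w\|_*\le\lambda^{-21},\ \|u\|_\infty\le\lambda^{-27}\}.
\]
If $\|z-\theta\|_*\le\lambda^{-70}$, then $\|z-z_0\|_*\le2\lambda^{-33}$ and $|s-1|\le\|z-z_0\|_*/h$. So $\|w\|_*\le\lambda^{-30}$ and $\|u\|\le8\|Aw\|\le8M\|w\|_*/h\le\lambda^{-27}$. This proves the inclusion.

\emph{Step 2: the boundary of the active set.} Extend all inner products bilinearly to complex vectors. For complex $s,w$ with $|s-1|\le\lambda^{-4}$ and $\|w\|_*\le\lambda^{-6}$,
\begin{align*}
e^{-\epsilon}L(sz_0+w)&=\E_p\exp\big((s-1)\ip{b_i}{z_0}+\ip{b_i}{w}+O(\lambda^{-33})\big)\\
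&=1+(s-1)h+O\big(\lambda^2|s-1|^2+\|w\|_*+\lambda^{-33}\big).
\end{align*}
Since $h\ge1/(2\lambda)$, Rouch\'e's theorem shows that $L=e^\epsilon$ has exactly one root $s=\tau(w)$ in this disc. The root is holomorphic in $w$ and real for real $w$. For real $w$, the function $L$ is convex and nondecreasing in $s$, with slope at least $\epsilon/4$ at $\tau(w)$. So $z$ is active exactly when $s>\tau(w)$.

The expansion also gives $\tau(0)=1+O(\lambda^{-32})$. The posterior $\tilde p$ at $\tau(0)z_0$ therefore satisfies $\tilde p_i=(1+O(\lambda^{-31}))p_i$. With $\tilde h=\ip{\mu(\tilde p)}{z_0}$, implicit differentiation at $w=0$ gives, for $\xi\perp z_0$,
\[
\tilde h\,D\tau[\xi]=-\ip{\mu(\tilde p)-\mu}{\xi},\qquad\tilde h\,D^2\tau[\xi,\xi]=-\E_{\tilde p}\big(\ip{b_i}{\xi}+\ip{b_i}{z_0}D\tau[\xi]\big)^2 .
\]
Let $f=\tau^2/2$. Then $\|\nabla f(0)\|=O(\lambda^{-29})$ and $D^2f(0)[\xi,\xi]=-\xi^\top A\xi+O(\lambda^{-28})\|\xi\|_*^2$. Since $|f|\le1$, Cauchy's estimates bound its third derivative by $O(\lambda^{18})$, relative to $\|\cdot\|_*$, on $\|w\|_*\le\lambda^{-6}/2$. Hence, for complex $\|w\|_*\le\lambda^{-21}$,
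\begin{equation}\label{eq:hess}
|D^2f(w)[\xi,\xi']+\xi^\top A\xi'|\le\frac{\|\xi\|_*\|\xi'\|_*}{64M^2}\le\frac{\|\xi\|\|\xi'\|}{64}.
\end{equation}

\emph{Step 3: reduction to a polynomial.} Take complex $u$ with $\|u\|\le\lambda^{-23}$. By \eqref{eq:hess}, the map $v\mapsto-\nabla_Vf(u+v)$ is a contraction of the ball $\|v\|\le\lambda^{-23}$. Its fixed point $v(u)$ is holomorphic in $u$ and real for real $u$. Put
\[
f_\circ(u)=f(u+v(u))+\tfrac12\ip{u}{u}+\tfrac12\ip{v(u)}{v(u)}.
\]
This function is bounded by $2$ on the polydisc of radius $\lambda^{-24}$. In the variable $\lambda^{27}u$, its Taylor coefficients of degree $j$, weighted by $3^j$, therefore have absolute sum at most $2(3d\lambda^{-3})^j\le2^{1-j}$. So the Taylor polynomial of $-r^2f_\circ$ of degree $q=O(\ln r)=O(\lambda)$ is accurate to within $1$ on the cube $\mathcal K=\{\|u\|_\infty\le3\lambda^{-27}\}$, and it satisfies the hypothesis of Lemma~\ref{lem:poly} with $K=O(r^2)$. Its coefficients are obtained by solving the equations for $\tau$ and $v$ in truncated power series, in time $\lambda^{O(d)}\poly(m,T)$. We get a density $\varrho$ on $\{\|u\|_\infty\le\lambda^{-27}\}$ with
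\[
\varrho(u)\ge e^{-O(d)}\,\frac{(r/\sqrt{2\pi})^de^{-r^2f_\circ(u)}}{\mathcal I},\qquad\mathcal I=\int_{\mathcal K}(r/\sqrt{2\pi})^de^{-r^2f_\circ(u)}\,du .
\]
If $d=0$ there is nothing to sample, and $\mathcal I=e^{-r^2f_\circ(0)}$.

\emph{Step 4: the estimator and its moments.} Draw $u\sim\varrho$ and a standard Gaussian $\zeta$ in $V$, and set $w=u+v(u)+\zeta/r$. If $\|w\|_*>\lambda^{-21}$, set $Y_\theta=0$. Otherwise draw $s-\tau(w)$ from the exponential law of rate $r^2/2$, and let $Y_\theta$ be the ratio of the density of $\cH$ to the proposal density at $z=sz_0+w$. The first claimed identity is immediate.

Let $\varphi$ be the standard normal density. Since $L\le e^{\epsilon+M(s-\tau)}$ for $s\ge\tau$, the factor of $Y_\theta$ that comes from $s$ is
\[
\frac{(L-e^\epsilon)\,r\varphi(rs)}{(r^2/2)\,e^{-r^2(s-\tau)/2}}\le e^{\epsilon}e^{-r^2f(w)}.
\]
On the other hand, integrating over $s-\tau\in[r^{-2},2r^{-2}]$ gives $\int(L-e^\epsilon)_+r\varphi(rs)\,ds=\Omega(\epsilon r^{-3})e^{-r^2f(w)}$. By \eqref{eq:hess} and the equation for $v(u)$, which cancels the linear term,
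\begin{equation}\label{eq:taylor}
\Big|r^2f(w)+\tfrac12r^2\|w\|^2-\tfrac12\|\zeta\|^2-r^2f_\circ(u)+\tfrac12\zeta^\top A\zeta\Big|\le\frac{\|\zeta\|_*^2}{128M^2}.
\end{equation}
Thus $Y_\theta\le\lambda^{O(M)}\mathcal I\exp\big(\frac12\zeta^\top A\zeta+\|\zeta\|_*^2/(128M^2)\big)$.

Let $t_V$ be the trace of $A$ on $V$. The eigenvalues there are at most $1/8$, so $\E e^{2\zeta^\top A\zeta}\le e^{2t_V+O(\|A\|_F^2)}$. Bounding the maximum by a sum gives $\E e^{\|\zeta\|_*^2/(32M^2)}\le2T$. By Cauchy--Schwarz,
\[
\E Y_\theta^2\le\lambda^{O(M)}\,\mathcal I^2e^{t_V}.
\]

Finally we bound $\df$ from below. By a union bound and Chebyshev's inequality, with probability at least $1/2$ we have both $\|\zeta\|_*\le M\sqrt{2\ln(8T)}$ and $\zeta^\top A\zeta\ge t_V-3\|A\|_F$. For such $\zeta$ and all $u\in\mathcal K$ we have $\|w\|_*\le\lambda^{-21}$, so \eqref{eq:taylor} applies. Integrating $\cH$ over these points gives
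\[
\df\ge\lambda^{-O(M)}r^{-3}\,\mathcal I\,e^{t_V/2}.
\]
The last two displays prove the second moment bound. The trace $t_V$, which may be much larger than $M$, cancels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $r>\lambda^{500}$]
Draw the list of Lemma~\ref{lem:cover}, of length $n$, and output $0$ if it is empty. Choose an entry $\theta$ uniformly and draw $(z,Y_\theta)$. Let $Y'=nY_\theta$ if this is the first entry whose polyhedron contains $z$, and $Y'=0$ otherwise. Given the list, $\E Y'$ is the $\cH$-mass of the union of the polyhedra. So $\df-\eta\bar\delta/2\le\E Y'\le\df$. Also $\E Y'^2\le K\bar\delta^2$ for an explicit $K=e^{O(M\ln^3\lambda)}r^6$. Output $Y=\min\{Y',B\}$ with $B=2K\bar\delta/\eta$. Clipping lowers the mean by at most $\E Y'^2/B\le\eta\bar\delta/2$. The bounds on $B$ and on the time follow from $r^2\le2\ln(1/\bar\delta)$.
\end{proof}

\section{Estimating the Reverse Direction}\label{sec:reverse}

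This direction follows from known results. For a convex set in a ball of radius $\mathcal R$ in $\R^m$, given by a separation oracle, the volume can be estimated to relative error $\eta$ plus additive error $\gamma$ in time $\poly(m,1/\eta,\ln(\mathcal R/\gamma))$. Indeed, the ellipsoid method either shows that the volume is below $\gamma$ or rounds the set \citep{gls88}, and the algorithm of \citet{dfk91} then applies.

\begin{lemma}[Reverse direction]\label{lem:reverse}
For $\delta_0,q\in(0,1/2]$, one can estimate $\dr$ to within $\eta\max\{\dr,\delta_0\}$, with probability $1-q$, in time $\poly(m,T,1/\eta,\ln(1/\delta_0),\ln(1/q))$.
\end{lemma}
\begin{proof}
Since $L$ is convex, $F=Q\cdot(1-e^\epsilon L)_+$ is log-concave. It is at most $1$, and $\dr=\int_0^1\operatorname{vol}\{F\ge s\}\,ds$. Restrict to the ball of radius $\mathcal R=\sqrt m+\sqrt{2\ln(16/(\eta\delta_0))}$ and to levels $s\ge\eta\delta_0/(16(2\mathcal R)^m)$. This loses at most $\eta\delta_0/8$. Round the levels to powers of $1+\eta/8$. There remain polynomially many convex level sets, whose volumes we estimate to relative error $\eta/8$ plus additive error $\eta\delta_0/8$.
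\end{proof}

\section{Confidence Intervals and Sample Complexity}\label{sec:samples}

\begin{corollary}[Accounting in almost polynomial time]\label{cor:main}
Fix a constant $c\ge1$. Let $T\ge16$, $(\ln T)^{-c}\le\epsilon\le c\ln T$ and $\eta,\delta_0,q\in(0,1/2]$. For all nonnegative modes and every $\sigma>0$, one can compute $\tilde\delta$ such that
\[
|\tilde\delta-\delta|\le\eta\max\{\delta,\delta_0\}
\]
with probability at least $1-q$, in time $T^{O((\ln\ln T)^4)}\cdot\poly\big(m,1/\eta,\ln(1/\delta_0),\ln(1/q)\big)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:reverse} it suffices to treat $\df$. Start with $\bar\delta=1$. Apply Theorem~\ref{thm:main} with accuracy $\eta/16$, and average $O(B\ln(1/q')/(\eta^2\bar\delta))$ draws, where $q'=q/(2+\log_2(1/\delta_0))$. If $\df\le\bar\delta$, the Chernoff--Hoeffding bound puts the average within $\eta\bar\delta/8$ of $\df$, except with probability $q'$.

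If the average is at most $\bar\delta/4$ and $\bar\delta>\delta_0$, halve $\bar\delta$ and repeat; the promise still holds. Otherwise output the average. At that point either $\df\ge\bar\delta/8$ or $\bar\delta\le\delta_0$, which gives the stated error. A round that exceeds its time budget is aborted, and this can happen only after an earlier round has failed.

For the running time, let $x=\ln(1/\eta)+\ln\ln(6/\delta_0)$. If $x\le M^2$, then $\ln\lambda=O(\ln\ln T)$. Otherwise $M\ln^4\lambda=O(\sqrt x\ln^4x)\le x+O(1)$, and the factor $\exp(O(M\ln^4\lambda))$ is absorbed by the polynomial.
\end{proof}

\paragraph{Calibration.} Take $q=\eta\delta_0$ and accept a mechanism when $\tilde\delta\le(1+\eta)\delta_0$. With probability $1-q$, this verifier accepts a mechanism with $\delta\le\delta_0$ and rejects one with $\delta>\frac{1+\eta}{1-\eta}\delta_0$. The calibration sweep of \citet{dg26} adds at most the verifier's failure probability to the rejection threshold \citep[Lemma 2]{ag26}. Calibration followed by training is therefore $(\epsilon,(1+O(\eta))\delta_0)$-DP.

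\paragraph{Comparison with the stretched proposal.} Take $\mathbf C=I$, one epoch and $\sigma=\epsilon=1$. The bound \eqref{eq:ag} is also valid for a single Gaussian, so for every $\alpha$ it is at least that mechanism's $\delta$, which exceeds $0.12$. The Marcinkiewicz--Zygmund inequality gives $\E_Q|L-1|^a\le(C\sqrt{a/T}\,e^{a/2})^a$. Choosing $a=\frac12\ln T$ shows $\delta=T^{-\Omega(\ln T)}$. Certification based on \eqref{eq:ag} thus takes $\Omega(1/\delta)=T^{\Omega(\ln T)}$ samples. On this instance $\ln(1/\delta)=O(\ln^2T)$, as one sees by keeping a single summand of $L$, so Corollary~\ref{cor:main} takes time $T^{O((\ln\ln T)^4)}$.

\paragraph{Limitations and future work.} Our result is asymptotic. The constants are large, we report no experiments, and the stretched proposal may well be faster at present-day sizes. That proposal is also exactly unbiased and allows signed modes, whereas our proof needs nonnegativity. For $\epsilon$ far above $\ln T$, Theorem~\ref{thm:main} still holds but its bound grows exponentially in $\epsilon$. We do not claim that the power $4$ is optimal. Three logarithms come from Theorem~\ref{thm:moment} and one from the depth of $\mathsf{Draw}$, and it would be interesting to remove any of them.

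\end{document}
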